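# The price of a single view: sharp quasi-optimality constants for randomized low-rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how fast a randomized rank-$k$ approximation can approach the optimal spectral error when the singular values beyond an index $d\ge 3k$ become small. Let $\eta$ bound the Frobenius norm of this tail, in units of $\sqrt d\,\sigma_{k+1}$. Assume that $\eta$ is below an absolute constant and that the matrix dimension is large enough. With $t$ passes, each computing a sufficiently large constant multiple of $d$ matrix-vector products, the best worst-case relative excess error is $(\Theta(\eta)/\sqrt t)^{2t-1}$. The lower bound holds for all adaptive algorithms, even on positive semi-definite matrices. At this sketch size, one-pass methods are therefore of first order in the tail, whereas the randomized SVD has a second-order guarantee and two passes can reach third order. For the single-view approximation with range sketches of size $\Theta(d)$ and an $s\times s$ core sketch, we show that no choice of sketching matrices or of reconstruction beats the order $\eta\sqrt{d/s}$. The standard algorithm attains this order up to an additive $O(\eta^2)$. Matching the guarantee of the randomized SVD thus takes a core with $\Theta(d^2/\eta^4)$ entries. A core that sketches the vectorized matrix needs only $O(d^2/\eta^2)$ entries, and every linear sketch needs this order of measurements.

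## 1 Introduction

Randomized methods for low-rank approximation are often compared by the number of times they access the matrix. The Randomized Singular Value Decomposition (RSVD) [2] makes two passes. The Nyström method and the single-view approximation [3] make one, which saves a round of communication on a distributed architecture.

Balabanov, Beaupère, Grigori and Lederer [1] analyze these three methods in a common framework based on oblivious subspace embeddings. They conclude that the single-view approximation is almost as accurate as RSVD once its core sketch is large enough. Before truncation to the target rank, this holds up to a constant factor. We ask what happens after truncation, where the error is nearly optimal and the quantity of interest is the excess.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of a real matrix $A$, $[\![A]\!]_k$ for its truncated SVD, and $\|\cdot\|$ for the spectral norm.

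**Definition 1.1.** Fix integers $1\le k<d$. The class $\mathcal A(\eta)$ consists of the matrices with $\sigma_{k+1}>0$ and
$$\|A-[\![A]\!]_d\|_F\le \eta\sqrt d\,\sigma_{k+1}.$$
The *quasi-optimality constant* of a matrix $B$ of rank at most $k$ is
$$\mu=\frac{\|A-B\|}{\sigma_{k+1}}-1 .$$

Both the error measure and the regime of a small tail come from [1]. The estimates of [1, Section 3] give $\mu=O(\sqrt d\,\eta)$ for RSVD and for the single-view approximation. For the Nyström method they give a bound linear in the trace norm of the tail. All three rest on the triangle inequality.

For RSVD this step is known to be wasteful, since $\mu$ has a bound that is quadratic in the tail [4]. One might hope that a finer analysis, a better sketching matrix or a better reconstruction would do the same for one-pass methods. We show that this is impossible at comparable sketch sizes, and we determine what additional passes and a larger core can achieve.

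Section 2 states the results. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 concludes.

### Contributions

For $d\ge3k$, small $\eta$, large enough dimension, and sketches whose size is a large enough constant multiple of $d$, we obtain the following worst-case values of $\mu$ over $\mathcal A(\eta)$.

| Access to the matrix | Best possible $\mu$ |
|---|---|
| One pass | $\Theta(\eta)$ |
| Two passes | $\Theta(\eta^3)$ |
| $t$ passes | $(\Theta(\eta)/\sqrt t)^{2t-1}$ |
| Single view with the core enlarged to $s\times s$, $s\le d/\eta^2$ | $\Theta(\eta\sqrt{d/s})$ |

The main contribution is the lower bounds. Lower bounds for adaptive eigenvector computation and low-rank approximation were proved in [9, 10, 11, 12, 13]. They bound the number of products or rounds up to constant or logarithmic factors. A constant factor in $t$ changes the power of $\eta$, so results of that form do not identify the order of a $t$-pass method. Epperly and Webber [8] give sharp bounds for the RSVD, Nyström and generalized Nyström algorithms. Our bounds concern the excess after truncation and allow any reconstruction. We know of no earlier lower bound that identifies the order in the tail or the dependence on the core size.

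On the algorithmic side, Gu's analysis of subspace iteration [4] gives order $2t-2$ with an even number $t$ of one-sided passes; see [6] for any number of passes. The exponent $2t-1$ appears in upper bounds for the Nyström method with power iterations [5]. Our algorithm attains this exponent for general matrices, together with the factor $1/\sqrt t$ needed to match the lower bound.

The proofs borrow several ideas. Planted directions in Gaussian noise are used in [9, 12, 14]. The observation that a suitable ensemble reproduces itself under Schur complements comes from the Wishart argument of [10]. The new difficulty is that our hard matrices need a cluster of singular values whose width is far below the noise level.

## 2 Limits of approximation with few passes

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

A *$(t,l)$-algorithm* accesses $A$ in $t$ passes. In each pass it chooses at most $l$ vectors, based on the earlier passes and on its own random choices. It receives the product of each vector with $A$ or $A^T$, and both kinds of product may occur in one pass. It finally returns a matrix $B$ of rank at most $k$. Arithmetic is exact, and the algorithm is only required to be measurable. RSVD is a $(2,l)$-algorithm, and the Nyström method is a $(1,l)$-algorithm.

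**Theorem 2.1 (Main Theorem).** *Let $d\ge3k$ and $t\ge1$.*

*(a) Let $l\ge d$, $0<\eta\le1$ and $n\ge101\,tl$. For every $(t,l)$-algorithm there is a positive semi-definite $n\times n$ matrix $A\in\mathcal A(\eta)$, of rank at most $101\,tl$, such that with probability at least $0.9$,*
$$\mu\ge\frac dl\left(c\,\eta\sqrt{\frac d{tl}}\right)^{2t-1}.$$

*(b) Let $0<\eta\le c$. Algorithm 1 below is a $(t,l)$-algorithm with $l\le Cd$. For every $A\in\mathcal A(\eta)$, of any shape, it satisfies with probability at least $0.9$*
$$\mu\le\left(\frac{C\eta}{\sqrt t}\right)^{2t-1}.$$

The single-view approximation of [3] and [1, Algorithm 3] stores the sketches $A\Omega^T$, $\Gamma A$ and $\Phi A\Psi^T$. Here $\Omega,\Gamma$ have $l$ rows and $\Phi,\Psi$ have $s\ge l$ rows. Let $Q$ and $P$ be orthonormal bases for the ranges of $A\Omega^T$ and $A^T\Gamma^T$. The method returns $[\![S]\!]_k$, where
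$$S=QXP^T,\qquad X=(\Phi Q)^\dagger\,\Phi A\Psi^T\,\big((\Psi P)^\dagger\big)^T. \tag{2.1}$$
The core sketch has only $s^2$ entries, so one can afford $s\gg l$. The next theorem says how much this helps.

**Theorem 2.2 (Size of the core).** *Let $d\ge3k$ and $0<\eta\le1$. Each inequality below holds with probability at least $0.9$.*

*(a) Let $d\le l\le s$ and $n\ge Cs$. Let $\Omega\in\mathbb R^{l\times n}$ and $\Phi\in\mathbb R^{s\times n}$ have any joint distribution not depending on $A$. For every rule that computes $B$ of rank at most $k$ from $(\Omega,\Phi,A\Omega^T,\Phi A)$, there is an $n\times n$ matrix $A\in\mathcal A(\eta)$ with*
$$\mu\ge c\,\eta\,d/\sqrt{ls}.$$

*(b) Let $T\ge d^2$ and $n\ge C\sqrt T$. For every such rule that instead uses $T$ non-adaptive random linear measurements of $A$, there is an $n\times n$ matrix $A\in\mathcal A(\eta)$ with*
$$\mu\ge c\,\eta\,d/\sqrt T.$$

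*(c) Let $\eta\le c$ and $A\in\mathcal A(\eta)$. With independent Gaussian sketches, a suitable $l=\Theta(d)$ and any $s\ge Cd$, the single-view approximation satisfies*
$$\mu\le C\big(\eta\sqrt{d/s}+\eta^2\big).$$

*(d) In (c), take $s=\Theta(d)$ and also store a Gaussian sketch of $\operatorname{vec}(A)$ with $T\ge Cd^2$ rows. The corrected core (3.6) gives*
$$\mu\le C\big(\eta\,d/\sqrt T+\eta^2\big).$$

Part (a) covers the single-view data, since they are determined by $l$ right products and $l+s\le 2s$ left products. It holds for every distribution of the sketches, including the block SRHT of [1]. For $l=\Theta(d)$ and large $n$, the RSVD guarantee $\mu=O(\eta^2)$ is therefore reached exactly when $s$ is at least of order $d/\eta^2$. By (d), the two-sided form $\Phi A\Psi^T$ costs a factor $\eta^{-2}$ in the number of core entries.

**Remark 2.3.** Weyl's inequalities give $\sigma_i(A-B)\ge\sigma_{i+k}(A)$. As in [4, Theorem 3.4], it follows that
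$$\|A-B\|_F^2\ge\|A-[\![A]\!]_k\|_F^2+2\mu\sigma_{k+1}^2,\qquad \|A-B\|_*\ge\|A-[\![A]\!]_k\|_*+\mu\sigma_{k+1}.$$
Hence the order in $\eta$ cannot exceed $2t-1$ in the Frobenius or trace norm either. We claim matching upper bounds only in the spectral norm.

For $t=1$ and $l=O(d)$, the rank bound in Theorem 2.1(a) also gives $\mu\ge c\|A-[\![A]\!]_d\|_*/(d\sigma_{k+1})$ on the hard matrix. So the linear dependence on the tail in the Nyström estimate of [1] is necessary.

**Remark 2.4.** The hard matrices have a cluster of singular values at the truncation index. The lower bounds say nothing about matrices with a prescribed gap between $\sigma_k$ and $\sigma_{k+1}$. The absolute constants have not been optimized.

## 3 Randomized low-rank approximation

This section proves the upper bounds. As in [1], a random matrix $\Theta$ is an $(\varepsilon,\delta,q)$ oblivious subspace embedding (OSE) if, for each fixed subspace of dimension at most $q$, the inequality $|\|\Theta x\|^2-\|x\|^2|\le\varepsilon\|x\|^2$ holds on the whole subspace with probability at least $1-\delta$. A rescaled Gaussian matrix with $C\varepsilon^{-2}(q+\log\frac1\delta)$ rows has this property [18].

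Put $\sigma=\sigma_{k+1}$ and $\tau=\|A-[\![A]\!]_d\|_F$. Then $\sigma_{2d+1}\le\tau/\sqrt d$, and $\tau/\sqrt d\le\eta\sigma$ on $\mathcal A(\eta)$. Let $U,V$ contain the left and right singular vectors of $A$ with singular values at least $\sigma/2$, and let $U_\perp,V_\perp$ complete them to orthonormal bases. For an orthogonal projector $\Pi$ we write $\Pi^\perp=I-\Pi$.

We use the following elementary bound. If $\|M_{11}\|\le x$, $\|M_{22}\|\le y<x$ and $\|M_{12}\|,\|M_{21}\|\le z$, then
$$\left\|\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}\right\|\le\left\|\begin{bmatrix}x&z\\z&y\end{bmatrix}\right\|\le x+\frac{z^2}{x-y}. \tag{3.1}$$

The first lemma replaces the triangle inequality. Bounds of a similar shape for individual singular values appear in [7].

**Lemma 3.1.** *Let $\hat A=A-E$ with $\|E\|\le\sigma/8$. Put $a=\|U^TEV\|$ and $b=\max(\|EV\|,\|E^TU\|)$. Then*
$$\|A-[\![\hat A]\!]_k\|\le\sigma+2a+200\,b^2/\sigma .$$

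*Proof.* We take blocks in the bases $[U,U_\perp]$ and $[V,V_\perp]$. Apply (3.1) to $\hat A-[\![A]\!]_k$ with $x=\sigma+a$, $y=5\sigma/8$ and $z=b$. This gives $\sigma_{k+1}(\hat A)\le\sigma+a+3b^2/\sigma$.

Write $B=[\![\hat A]\!]_k=\hat U\hat\Sigma\hat V^T$ and $z=\max(\|U_\perp^TB\|,\|BV_\perp\|)$. Since $\sigma_k(\hat A)\ge7\sigma/8$,
$$\|U_\perp^TB\|=\|U_\perp^T\hat A\hat V\|\le b+\tfrac58\sigma\|V_\perp^T\hat V\|\le b+\tfrac57z .$$
The same bound holds for $\|BV_\perp\|$, so $z\le7b/2\le7\sigma/16$.

The first diagonal block of $A-B=E+(\hat A-B)$ has norm at most $\sigma+2a+3b^2/\sigma$. Its off-diagonal blocks are those of $-B$, and have norm at most $z$. Its last block has norm at most $\sigma/2+z\le15\sigma/16$. A second use of (3.1) finishes the proof. ∎

The second lemma is a form of the matrix product bound of Cohen, Nelson and Woodruff [15]. We include a proof that uses only the OSE property.

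**Lemma 3.2.** *Let $\Theta$ be an $(\varepsilon,\delta,2q)$ OSE with $\varepsilon\le\frac12$. Fix $Q$ with at most $q$ orthonormal columns, and $M$ with $Q^TM=0$. With probability at least $1-4\delta$, the matrix $\Theta Q$ has full column rank and*
$$\|(\Theta Q)^\dagger\Theta M\|\le16\,\varepsilon\,\big(\|M\|+\|M\|_F/\sqrt q\big).$$

*Proof.* Put $Y=(\Theta Q)^\dagger\Theta M$, and let $G$ be an independent standard Gaussian matrix with $q$ columns. We have $\mathbb P(\chi_q^2\ge q/4)\ge\frac12$, and $\mathbb E\|MG\|\le\sqrt q\|M\|+\|M\|_F$ by [2, Proposition 10.1]. So for every $\Theta$, with probability at least $\frac14$ over $G$,
$$\|YG\|\ge\tfrac12\sqrt q\,\|Y\|\quad\text{and}\quad\|MG\|\le4(\sqrt q\|M\|+\|M\|_F).$$
If $\Theta$ also embeds the range of $[Q,MG]$, then $\Theta Q$ has full column rank and $\|YG\|\le\frac\varepsilon{1-\varepsilon}\|MG\|$. The conclusion then follows. Thus one quarter of the probability that the conclusion fails is at most $\delta$. ∎

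### 3.1 Randomized Singular Value Decomposition

Let $\Omega$ be a $(\frac12,\delta,4d)$ OSE. Let $V'$ contain the leading $2d$ right singular vectors of $A$, or all of them if there are fewer. Put $R=A-[\![A]\!]_{2d}$ and $Y=(\Omega V')^\dagger\Omega R^T$.

By Lemma 3.2, $\|Y\|\le16\tau/\sqrt d$ with probability at least $1-4\delta$. On the same event,
$$A\Omega^T\big((\Omega V')^\dagger\big)^TV'^T=[\![A]\!]_{2d}+Y^TV'^T .$$
The columns of this matrix lie in the range of $Q$, so $\Pi_Q^\perp A=\Pi_Q^\perp(R-Y^TV'^T)$. Since $Y$ has rank at most $2d$,
$$\|\Pi_Q^\perp A\|\le C\tau/\sqrt d,\qquad\|\Pi_Q^\perp A\|_F\le C\tau . \tag{3.2}$$
Moreover $\|A-[\![\Pi_QA]\!]_k\|^2\le\|\Pi_Q^\perp A\|^2+\sigma^2$. This recovers the second-order guarantee $\mu\le C\eta^2$ for RSVD.

### 3.2 Single-view approximation

Let $\Omega,\Gamma$ be $(\frac12,\delta,4d)$ OSEs with $l\ge d$ rows. Let $\Phi,\Psi$ be $(\varepsilon,\delta,2l)$ OSEs with $\varepsilon\le\frac12$, and let the four matrices be independent. The bounds (3.2) also apply to $A\Pi_P^\perp$.

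Put $F_1=(\Phi Q)^\dagger\Phi$ and $F_2=(\Psi P)^\dagger\Psi$. By Lemma 3.2, $F_1Q=I$ and $\|F_1\Pi_Q^\perp A\|\le C\varepsilon\tau/\sqrt d$. It follows that
$$F_1A\Pi_P^\perp=Q^TA\Pi_P^\perp+F_1\Pi_Q^\perp A\Pi_P^\perp$$
has norm at most $C\tau/\sqrt d$. It has rank at most $l$, so Lemma 3.2 applied to its transpose gives $F_2P=I$ and $\|F_1A\Pi_P^\perp F_2^T\|\le C\varepsilon\tau/\sqrt d$. Finally,
$$X=Q^TAP+F_1\Pi_Q^\perp AP+F_1A\Pi_P^\perp F_2^T .$$
With probability at least $1-16\delta$ we therefore have
$$\|X-Q^TAP\|\le C\varepsilon\tau/\sqrt d \tag{3.3}$$
and
$$\|A-S\|\le C\tau/\sqrt d,\qquad\|A-S\|_F\le C\tau\sqrt{l/d}. \tag{3.4}$$

Now let $A\in\mathcal A(\eta)$ with $\eta\le c$, and consider any core $X'$ with $\|X'-Q^TAP\|\le C\eta\sigma$. We have $\|\Pi_Q^\perp U\|\le2\|\Pi_Q^\perp A\|/\sigma\le C\eta$, and likewise $\|\Pi_P^\perp V\|\le C\eta$. The identity $A-\Pi_QA\Pi_P=\Pi_Q^\perp A+\Pi_QA\Pi_P^\perp$ then gives
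$$\|U^T(A-\Pi_QA\Pi_P)V\|\le C\eta^2\sigma .$$
By Lemma 3.1, the approximation $[\![QX'P^T]\!]_k$ satisfies
$$\mu\le2\|X'-Q^TAP\|/\sigma+C\eta^2. \tag{3.5}$$

Taking $X'=X$ yields $\mu\le C(\varepsilon\eta+\eta^2)$ for any OSEs as above. Gaussian matrices allow $l=\Theta(d)$ and $\varepsilon=C\sqrt{d/s}$, which proves Theorem 2.2(c).

For part (d), take $l,s=\Theta(d)$, and let $\Theta$ be an independent rescaled Gaussian matrix with $T$ rows. From $\Theta\operatorname{vec}(A)$ and $S$ we can compute
$$X'=X+Q^T\operatorname{mat}\big(\Theta^T\Theta\operatorname{vec}(A-S)\big)P, \tag{3.6}$$
where $\operatorname{mat}$ is the inverse of $\operatorname{vec}$. For unit vectors $x,y$,
$$x^T(X'-Q^TAP)y=\big\langle\operatorname{vec}(Qxy^TP^T),\,(\Theta^T\Theta-I)\operatorname{vec}(A-S)\big\rangle .$$
The matrix $\Theta$ is a $(C\sqrt{l/T},\,9^{-2l}/100,\,2)$ OSE. Let $x,y$ range over $\frac14$-nets of size at most $9^l$. With probability at least $0.99$ we obtain
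$$\|X'-Q^TAP\|\le C\sqrt{l/T}\,\|A-S\|_F\le C\eta\sigma d/\sqrt T .$$
Together with (3.5) and $\delta=1/200$, this proves Theorem 2.2(d).

### 3.3 Approximation with several passes

The following algorithm maintains a single-view approximation of growing size. In each pass it removes the error of that approximation on the current dominant subspaces.

**Algorithm 1.** Choose large enough $l_1=\Theta(d)$ and $s_1=\Theta(d)$. For $j=1,\dots,t$:

1. Extend the Gaussian matrices $\Omega,\Gamma$ to $jl_1$ rows and $\Phi,\Psi$ to $js_1$ rows. Update $A\Omega^T$, $\Gamma A$ and $A\Psi^T$, and form $S_j$ by (2.1).
2. If $j=1$, set $\hat A_1=S_1$.
3. If $j>1$, let $\Pi_L,\Pi_R$ project onto the column and row spaces of $[\![\hat A_{j-1}]\!]_{2d}$. In the same pass as step 1, compute $\Pi_LA$ and $A\Pi_R$. Set
$$\hat A_j=\Pi_LA+\Pi_L^\perp A\Pi_R+\Pi_L^\perp S_j\Pi_R^\perp .$$

Return $[\![\hat A_t]\!]_k$.

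*Proof of Theorem 2.1(b).* Each pass uses $O(d)$ products. Apply (3.4) with $jd$ in place of $d$ and $\delta=2^{-j}/160$. With probability at least $0.9$, for all $j$,
$$\|A-S_j\|\le e_j\sigma,\qquad e_j=C\eta/\sqrt j .$$
We may assume $\eta,e_1\le\frac18$. Let $E_j=A-\hat A_j$, and let $a_j,b_j$ be the corresponding quantities of Lemma 3.1. For $j>1$ we have $E_j=\Pi_L^\perp(A-S_j)\Pi_R^\perp$. Hence $\|E_j\|\le e_j\sigma$ for all $j$, and $\sigma_{2d+1}(\hat A_j)\le\sigma/4$.

Fix $j>1$ and put $z=\max(\|\Pi_L^\perp U\|,\|\Pi_R^\perp V\|)$. The identity
$$\Pi_L^\perp AV=\Pi_L^\perp E_{j-1}V+\Pi_L^\perp\hat A_{j-1}\Pi_R^\perp V$$
and its analogue for $A^T$ give $z\sigma/2\le b_{j-1}+z\sigma/4$. So $z\le4b_{j-1}/\sigma$.

Also $b_j\le e_j\sigma z$ and $a_j\le e_j\sigma z^2$. Starting from $a_1,b_1\le e_1\sigma$, induction gives
$$\frac{b_t}\sigma\le e_t\prod_{j<t}4e_j,\qquad\frac{a_t}\sigma\le e_t\prod_{j<t}(4e_j)^2 .$$
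By Lemma 3.1, $\mu\le(C\eta)^{2t-1}\sqrt t/t!$. The claim follows from $t!\ge(t/e)^t$. ∎

## 4 Proof of the lower bounds

We first describe the plan. Take a cluster of equal singular values and raise one of them by $\gamma$. An approximation with $\mu\ll\gamma$ must locate the raised direction inside the cluster. When $\gamma=0$, symmetry makes this happen with probability at most $e^{-6d}$. It therefore suffices to show that raising the value multiplies the likelihood of the observations by at most $e^d$.

Revealing the raised direction would make the two cases easy to distinguish. We instead compare each input with an unraised input that has the same observations and a slightly different direction.

### 4.1 Reduction to an alignment event

Put $h=d-k+1$. The hard inputs have the form $A=2I_{k-1}\oplus A'\oplus0$, where $A'$ is a random $N\times N$ matrix. Whenever $\|A'\|\le2$, we have $\sigma_{k+1}(A)=\sigma_2(A')$. Observations of $A$ can be simulated by observations of $A'$ of the same kind.

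We fix the random choices of the algorithm. We will show that, with probability at least $0.9$ over $A'$, the input is admissible and $\mu$ is large. Averaging over the random choices then yields the fixed matrices claimed in the theorems.

Let $\mathcal Z\subseteq\mathbb R^N$ consist of the vectors in $\ker B$ supported on the coordinates of $A'$. It has codimension at most $k$, and
$$\|A'z\|\le(1+\mu)\,\sigma_{k+1}(A)\,\|z\|\qquad(z\in\mathcal Z). \tag{4.1}$$

We use a small-ball estimate that follows from [16, Lemma 2.2]. If $z$ is uniform on the unit sphere of $\mathbb R^m$ and $\mathcal F$ is a subspace of dimension $f\ge m/4$, then
$$\mathbb P(\|\Pi_{\mathcal F}z\|\le x)\le(4x)^f. \tag{4.2}$$

Set $\kappa=e^{-18}/4$. We call $\mathcal Z$ *aligned* with an orthonormal frame $V=[v,v_2,\dots,v_h]$ if $|\langle z,v\rangle|\le\kappa$ for every unit vector $z\in\mathcal Z\cap\operatorname{range}(V)$.

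**Lemma 4.1.** *If $(\mathcal Z,VO)$ has the same law as $(\mathcal Z,V)$ for every orthogonal $h\times h$ matrix $O$, then $\mathcal Z$ is aligned with $V$ with probability at most $e^{-6d}$.*

*Proof.* Replace $V$ by $VO$, with $O$ independent and uniformly distributed. The first column is then uniform on the unit sphere of $\operatorname{range}(V)$. Since $d\ge3k$, the subspace $\mathcal Z\cap\operatorname{range}(V)$ has dimension at least $h-k\ge\max(h/2,d/3)$. Apply (4.2). ∎

### 4.2 Proof of Theorem 2.1(a)

Set
$$r=100\,tl,\qquad N=r+h-1,\qquad\zeta=\tfrac12\eta\sqrt{d/r}\le\tfrac1{20},\qquad\nu=\frac{\zeta}{3\sqrt r}.$$
Let $V=[u,v_2,\dots,v_h]$ be a uniformly random orthonormal frame in $\mathbb R^N$. Given $V$, let $D$ be a symmetric operator on $\operatorname{range}(V)^\perp$ with density proportional to $\exp(-\|D\|_F^2/4\nu^2)$, extended by zero. For $1\le\lambda\le\frac32$ define
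$$A'=\lambda uu^T+\sum_{i\ge2}v_iv_i^T+D+\zeta I,$$
and write $\mathbb P_\lambda$ for this model.

The event $\mathcal D=\{\|D\|\le\zeta\}$ has probability at least $1-2e^{-r/4}$, by the standard norm bound for the Gaussian orthogonal ensemble [17]. On $\mathcal D$, the matrix $A$ is positive semi-definite, $\sigma_{k+1}(A)=1+\zeta$, and the tail is at most $2\zeta\sqrt r=\eta\sqrt d$. So $A\in\mathcal A(\eta)$. Its nonzero part has size $r+d-1\le101\,tl$.

Condition on $v_2,\dots,v_h$ and identify their orthogonal complement with $\mathbb R^r$. The algorithm can be simulated by queries to the $r\times r$ symmetric matrix
$$A_0=\lambda uu^T+D .$$
After adding queries if necessary, the first $j$ passes query a subspace $K_j$ of dimension $jl$.

In pass $j$, choose orthonormal bases of $K_j\cap K_{j-1}^\perp$ and $K_j^\perp$ as measurable functions of the past. The new information is the first block column of the compression of $A_0$ to $K_{j-1}^\perp$. It consists of a symmetric $l\times l$ block and an $(r-jl)\times l$ block. We call the list of these blocks the *transcript*. It lies in a Euclidean space that does not depend on $\lambda$.

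With respect to $K_j\oplus K_j^\perp$, write
$$A_0=\begin{bmatrix}H&F^T\\F&M\end{bmatrix},\qquad u=\rho_j\begin{bmatrix}w\\x\end{bmatrix},\qquad\|x\|=1,\quad\rho_j=\|\Pi_{K_j}^\perp u\| .$$
The transcript determines $H$ and $F$. The equation $A_0u=\lambda u$ reads
$$w=(\lambda I-H)^{-1}F^Tx,\qquad Mx=J_\lambda x,\qquad\text{where }J_\lambda=\lambda I-F(\lambda I-H)^{-1}F^T. \tag{4.3}$$
For any unit vector $x\in K_j^\perp$, put $\alpha_\lambda(x)=x^TJ_\lambda x$ and $y_\lambda(x)=J_\lambda x-\alpha_\lambda(x)x$.

**Proposition 4.2.** *Under $\mathbb P_\lambda$, the transcript of the first $j$ passes and the vector $x$ have joint density*
$$f_\lambda=\frac{\varphi}{|\det(\lambda I-H)|}\exp\left(\frac{\lambda^2-\alpha_\lambda(x)^2-2\|y_\lambda(x)\|^2}{4\nu^2}\right) \tag{4.4}$$
*with respect to the product of Lebesgue measure and the uniform measure on the sphere. The factor $\varphi$ depends on neither $\lambda$ nor $x$.*

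*Proof.* Let $\mathfrak m_r$ be the measure on pairs $(W,u)$ with $W=W^T$, $\|u\|=1$ and $Wu=0$, given by surface measure in $u$ and Lebesgue measure on the symmetric operators of $u^\perp$. We ignore factors that depend only on dimensions.

Fix an $l$-dimensional subspace $K$. Partition $W$ accordingly, write $u=\rho(w,x)$ as above, and let $W'=W_{22}-W_{21}W_{11}^{-1}W_{21}^T$. Then $W'x=0$. We claim that
$$\mathfrak m_r(dW,du)=\frac{dW_{11}\,dW_{21}}{|\det W_{11}|}\;\mathfrak m_{r-l}(dW',dx). \tag{4.5}$$

Surface measure is $du=\rho^r\,dw\,dx$. The orthogonal projection from $u^\perp$ onto the hyperplane $(0,x)^\perp$ has determinant $\pm\rho$. A congruence on symmetric matrices of size $r-1$ has Jacobian equal to the $r$-th power of the absolute determinant. So compressing $W$ to this hyperplane has Jacobian $\rho^r$. The two powers of $\rho$ cancel, and with $\Pi=I-xx^T$ we get
$$\mathfrak m_r=dw\;dx\;dW_{11}\;d(\Pi W_{21})\;d(\Pi W_{22}\Pi).$$
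Replacing $w$ by $W_{21}^Tx=-W_{11}w$ gives the factor $|\det W_{11}|^{-1}$. Replacing $\Pi W_{22}\Pi$ by $W'$ is a translation. This proves (4.5). The cases $\rho=0$ and $\det W_{11}=0$ have measure zero.

Now take $W=\lambda I-A_0$. Once $W_{11}$ and $W_{21}$ are fixed, so is the next query subspace. We may therefore apply (4.5) to the inner measure $\mathfrak m_{r-l}$, and continue for $j$ passes.

At each step, the exposed block column is the negative of the new part of the transcript, translated by a function of the earlier parts and of $\lambda$. The determinants multiply to $\det(\lambda I-H)$, and the successive Schur complements compose to $W'=J_\lambda-M$. Thus
$$\mathfrak m_r=\frac{d(\text{transcript})}{|\det(\lambda I-H)|}\;\mathfrak m_{r-jl}(dW',dx).$$

With respect to $\mathfrak m_r$, the law $\mathbb P_\lambda$ has density proportional to $\exp(-\|D\|_F^2/4\nu^2)$, with a constant independent of $\lambda$. By (4.3),
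$$\|D\|_F^2=\|A_0\|_F^2-\lambda^2=\|H\|_F^2+2\|F\|_F^2+\alpha_\lambda^2+2\|y_\lambda\|^2+\|\Pi M\Pi\|_F^2-\lambda^2 .$$
The matrix $\Pi M\Pi$ is a translate of $-W'$. Integrating it out gives (4.4). ∎

We record some consequences of $\mathcal D$. On this event, $W=\lambda I-A_0$ satisfies
$$\tfrac12(I-uu^T)\preceq W\preceq2(I-uu^T),\qquad\lambda I-H\succeq\tfrac12\rho_j^2I. \tag{4.6}$$
Also $\|M-\lambda\rho_j^2xx^T\|\le\zeta$ and $M\preceq J_\lambda\preceq\lambda I$. Hence
$$\|J_\lambda\|\le2,\qquad\|y_\lambda(x)\|\le\zeta,\qquad|\alpha_\lambda(x)-\lambda\rho_j^2|\le\zeta. \tag{4.7}$$

The next proposition shows that a pass cannot shrink the unexplored part of $u$ by much more than the factor $\zeta$.

**Proposition 4.3.** *There is an absolute constant $\beta\in(0,1)$ such that, with $\mathbb P_\lambda$-probability at least $0.99$, the event $\mathcal D$ holds and*
$$\rho_t\ge\rho_*:=\tfrac18(\beta\zeta)^{t-1}.$$

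*Proof.* The subspace $K_1$ is fixed. By (4.2), $\rho_1\ge\frac18$ except with probability $2^{-r/2}$.

Fix $1\le j<t$ and a transcript of $j$ passes with $\|J_\lambda\|\le2$. This transcript determines $K_{j+1}$, and $\rho_{j+1}=\rho_j\|\Pi_{K_{j+1}}^\perp x\|$. Let $f$ be the conditional density of $x$. We drop the subscript $\lambda$ and define
$$\mathcal G=\{x:\|y(x)\|\le\zeta\},\qquad\mathcal T=\{x:\|\Pi_{K_{j+1}}^\perp x\|\le\beta\zeta\}.$$

Let $x\in\mathcal G$ and $x'=x\cos\zeta+z\sin\zeta$, where $z\in K_j^\perp$ is a unit vector orthogonal to $x$. Then
$$|\alpha(x')-\alpha(x)|\le4\zeta^2+2\zeta\|y(x)\|\le6\zeta^2,\qquad\|y(x')\|\le\|(J-\alpha(x)I)x'\|\le5\zeta .$$
So the exponent in (4.4) decreases by at most $(24+50)\zeta^2/4\nu^2\le170r$. That is, $f(x)\le e^{170r}f(x')$.

When $x$ and $z$ are uniform, the pair $(x,x')$ is exchangeable. Averaging the last inequality over such pairs gives
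$$\int_{\mathcal G\cap\mathcal T}f\le e^{170r}\,\sup_{x'}\;\mathbb P_z\big(x'\cos\zeta+z\sin\zeta\in\mathcal T\big),$$
where $z$ is now uniform on the unit sphere of $K_j^\perp\cap x'^\perp$.

The subspace $\mathcal F=K_{j+1}^\perp\cap x'^\perp$ has dimension at least $r/2$, and the last event forces $\|\Pi_{\mathcal F}z\|\le2\beta$. By (4.2), the right side is at most $e^{170r}(8\beta)^{r/2}$. This is at most $e^{-r}$ for a small enough $\beta$.

By (4.7), the event $\mathcal D$ implies $\|J_\lambda\|\le2$ and $x\in\mathcal G$. The total failure probability is thus at most $2e^{-r/4}+2^{-r/2}+te^{-r}<0.01$. ∎

From now on take $j=t$ and $\rho=\rho_t$, and set
$$\theta=\frac{\zeta d}{300\,r},\qquad\gamma=\theta\rho_*^2,\qquad\lambda=1+\gamma .$$
Let $\tilde w=(I-H)^{-1}F^Tx$, and let $\tilde u$ be the normalization of $(\tilde w,x)$. This vector is a function of the transcript and $x$. By (4.3), it equals $u$ almost surely under $\mathbb P_1$.

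**Proposition 4.4.** *Under $\mathbb P_\lambda$, on the event of Proposition 4.3,*
$$\tilde u^TA_0\tilde u\ge1+\gamma/2\qquad\text{and}\qquad f_\lambda\le e^df_1 .$$

*Proof.* We have $\gamma\le\theta\rho^2$ and $\theta\le\min(\zeta,\frac1{100})$. By (4.6), $I-H\succeq\rho^2I/4$.

Put $p=(w,x)=u/\rho$, $\tilde p=(\tilde w,x)$ and $g=\tilde p-p$. From $(I-H)\tilde w=(\lambda I-H)w$ we get
$$(I-H)(\tilde w-w)=\gamma w,\qquad(\lambda I-H)(\tilde w-w)=\gamma\tilde w. \tag{4.8}$$
The first identity gives $\|g\|\le4\theta/\rho$, so $0.96\le\rho\|\tilde p\|\le1.04$. The second identity and $Wp=0$ give
$$\tilde p^TW\tilde p=g^TWg=\gamma\,g^T\tilde p\le\gamma\|g\|\|\tilde p\| .$$
It follows that $\tilde u^TW\tilde u\le5\gamma\theta\le\gamma/2$, which is the first claim.

It also follows that $\|Wg\|^2\le2g^TWg\le10\theta^2$. Since $J_1x-J_\lambda x=-\gamma x-F(\tilde w-w)$,
$$\|J_1x-J_\lambda x\|\le\gamma+\|Wg\|\le5\theta .$$
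In particular $|\alpha_1-\alpha_\lambda|\le5\theta$ and $\|y_1-y_\lambda\|\le5\theta$. By (4.7),
$$2\|y_1\|^2-2\|y_\lambda\|^2\le20\zeta\theta+50\theta^2 .$$

The other two terms in the exponent nearly cancel. By (4.3) and (4.8),
$$\alpha_1-\alpha_\lambda=-\gamma-w^T(\lambda I-H)(\tilde w-w)=-\gamma\,p^T\tilde p\le-\gamma(1-4\theta)/\rho^2 .$$
Using $|\alpha_\lambda-\lambda\rho^2|\le\zeta$, we obtain
$$\alpha_1^2-\alpha_\lambda^2\le-2\lambda\gamma(1-4\theta)+10\zeta\theta+25\theta^2 .$$
Finally, $\lambda^2-1\le2\lambda\gamma$ and $0<\det(I-H)\le\det(\lambda I-H)$. Adding these bounds and using $\gamma\le\theta\le\zeta$ gives
$$\log\frac{f_\lambda}{f_1}\le\frac{117\,\zeta\theta}{4\nu^2}\le\frac{264\,r\theta}{\zeta}\le d .\qquad∎$$

We can now finish the proof. Let $\mathcal E$ be the event that $\mathcal Z$ is aligned with $\tilde V=[\tilde u,v_2,\dots,v_h]$. It is determined by the $v_i$, the transcript and $x$.

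Under $\mathbb P_1$ we have $\tilde V=V$, and $A'$ depends on $V$ only through its range. Lemma 4.1 therefore gives
$$\mathbb P_\lambda\big(\mathcal E\cap\{f_\lambda\le e^df_1\}\big)\le e^d\,\mathbb P_1(\mathcal E)\le e^{-5d}.$$

Suppose that the event of Proposition 4.3 holds and $\mu\le\kappa^2\gamma/10$. For a unit vector $z\in\mathcal Z\cap\operatorname{range}(\tilde V)$, Proposition 4.4 and (4.1) give
$$1+\zeta+\tfrac12\gamma\langle z,\tilde u\rangle^2\le z^TA'z\le(1+\mu)(1+\zeta)\le1+\zeta+\tfrac15\kappa^2\gamma .$$
So $\mathcal E$ occurs, and $f_\lambda\le e^df_1$.

Consequently, with probability at least $0.99-e^{-5d}>0.9$, the input is admissible and
$$\mu>\frac{\kappa^2\gamma}{10}=c\,\frac d{tl}\,\beta^{2t-2}\zeta^{2t-1}.$$
Substituting $\zeta=\frac\eta{20}\sqrt{d/(tl)}$ and using $1/t\ge2^{-(2t-1)}$ proves Theorem 2.1(a). ∎

### 4.3 Proof of Theorem 2.2(a) and (b)

We will choose a small absolute constant $c_0$ and then a large integer $L\ge128$. The constants $C$ below depend on neither. Set
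$$r=Ls,\qquad N=r+h-1,\qquad\nu=\frac{\eta\sqrt d}{4N},\qquad\gamma=\frac{c_0\eta d}{\sqrt{ls}},\qquad\lambda=1+\gamma .$$
Let $U=[u,u_2,\dots,u_h]$ and $V=[v,v_2,\dots,v_h]$ be independent uniformly random orthonormal frames in $\mathbb R^N$. Let $G$ be an independent standard Gaussian $N\times N$ matrix, and take
$$A'=\lambda uv^T+\sum_{i\ge2}u_iv_i^T+\nu G .$$

By Gaussian concentration [17], with probability at least $0.99$,
$$\|G\|\le3\sqrt N,\qquad\|G\|_F\le2N,\qquad\|U^TGV\|\le5\sqrt d. \tag{4.9}$$
On this event $\nu\|G\|\le L^{-1/2}$, and
$$\nu\|U^TGV\|+\nu^2\|G\|^2\le\frac{C\eta d}N\le\frac{C\gamma}{c_0L}.$$
Weyl's inequality and (3.1), applied to $A'-\lambda uv^T$, give
$$\tfrac12\le\sigma_{k+1}(A)\le1+\frac{C\gamma}{c_0L}. \tag{4.10}$$
The tail is at most $\nu\|G\|_F\le\eta\sqrt d/2$, so $A\in\mathcal A(\eta)$.

**An unraised input with the same sketch.** Condition on $u_i,v_i$ for $i\ge2$, and let $\mathcal U,\mathcal V$ be their $r$-dimensional orthogonal complements. Restrict the rows of $\Phi$ and $\Omega$ to the coordinates of $A'$.

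Choose an $s$-dimensional subspace $\mathcal U_1\subset\mathcal U$ containing the projections of the rows of $\Phi$ onto $\mathcal U$. Choose an $l$-dimensional subspace $\mathcal V_1\subset\mathcal V$ in the same way for $\Omega$. Let $\mathcal U_2,\mathcal V_2$ be their orthogonal complements in $\mathcal U,\mathcal V$. Both sketches vanish on the space $\mathcal N$ of matrices with columns in $\mathcal U_2$ and rows in $\mathcal V_2$.

Decompose
$$u=\sqrt a\,u'+\sqrt{1-a}\,u'',\qquad v=\sqrt b\,v'+\sqrt{1-b}\,v'',$$
with unit vectors $u'\in\mathcal U_1$, $u''\in\mathcal U_2$, $v'\in\mathcal V_1$ and $v''\in\mathcal V_2$. The variables $a\sim\mathrm{Beta}(\frac s2,\frac{r-s}2)$ and $b\sim\mathrm{Beta}(\frac l2,\frac{r-l}2)$ are independent of each other and of these unit vectors. By Chebyshev's inequality, with probability at least $0.98$,
$$|ra-s|\le15\sqrt s,\qquad|rb-l|\le15\sqrt l. \tag{4.11}$$
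In that case $a\le16s/r\le\frac18$ and $b\le16l/r\le\frac18$.

On this event, define $\tilde u,\tilde v$ by replacing $a,b$ with $\lambda^2a,\lambda^2b$. Then $\|\tilde v-v\|\le C\gamma$. Let $\Delta$ be the component of $\lambda uv^T-\tilde u\tilde v^T$ orthogonal to $\mathcal N$. Its coefficients on $u'v'^T$, $u'v''^T$ and $u''v'^T$ are
$$-\lambda\gamma\sqrt{ab},\qquad\lambda\sqrt a\big(\sqrt{1-b}-\sqrt{1-\lambda^2b}\big),\qquad\lambda\sqrt b\big(\sqrt{1-a}-\sqrt{1-\lambda^2a}\big).$$
Therefore
$$\|\Delta\|_F/\nu\le C\gamma\sqrt{ab}/\nu\le Cc_0\sqrt d. \tag{4.12}$$
Set $\tilde G=G+\Delta/\nu$. The unraised matrix $\tilde u\tilde v^T+\sum_{i\ge2}u_iv_i^T+\nu\tilde G$ differs from $A'$ by an element of $\mathcal N$. It has the same sketches, and so it produces the same subspace $\mathcal Z$.

**The change of measure.** The map $(u,v,G)\mapsto(\tilde u,\tilde v,\tilde G)$ is injective on (4.11). At the image point, the density of the image measure relative to the original law is
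$$\mathcal L=\lambda^{-s}\Big(\frac{1-a}{1-\lambda^2a}\Big)^{\frac{r-s-2}2}\cdot\lambda^{-l}\Big(\frac{1-b}{1-\lambda^2b}\Big)^{\frac{r-l-2}2}\cdot\exp\Big(\frac{\langle G,\Delta\rangle}\nu+\frac{\|\Delta\|_F^2}{2\nu^2}\Big).$$

Put $\xi=\lambda^2-1\le3\gamma$ and $\omega=a/(1-a)$. On (4.11), the logarithm of the first factor is
$$-\frac s2\log(1+\xi)-\frac{r-s-2}2\log(1-\xi\omega)\le\frac\xi2\cdot\frac{ra-s}{1-a}+\xi^2(s+r\omega^2)\le C(\gamma\sqrt s+\gamma^2s).$$
The second factor is treated in the same way. Note that $\gamma\sqrt l\le\gamma\sqrt s\le c_0\sqrt d$.

Since $\Delta$ is independent of $G$, we have $\langle G,\Delta\rangle\le3\|\Delta\|_F$ except with probability $0.01$. Together with (4.12), this gives
$$\log\mathcal L\le C(c_0\sqrt d+c_0^2d)\le d$$
for small enough $c_0$. Let $\mathcal G$ be the intersection of this last event with (4.9) and (4.11). It has probability at least $0.96$.

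The unraised model $UV^T+\nu G$ is unchanged when $(U,V)$ is replaced by $(UO,VO)$. By Lemma 4.1 and the bound on $\mathcal L$, the probability that $\mathcal G$ holds and $\mathcal Z$ is aligned with $\tilde V=[\tilde v,v_2,\dots,v_h]$ is at most $e^{-5d}$.

**A small $\mu$ forces alignment.** Assume that $\mathcal G$ holds, and let $z\in\mathcal Z\cap\operatorname{range}(\tilde V)$ be a unit vector. Since $\langle v,\tilde v\rangle\ge1-C\gamma^2$ and $\gamma\le c_0$ is small,
$$\|U^T(A'-\nu G)z\|^2=1+\langle z,\tilde v\rangle^2\big(\lambda^2\langle v,\tilde v\rangle^2-1\big)\ge1+\gamma\langle z,\tilde v\rangle^2 .$$
Also $\|U^TGz\|\le\|U^TGV\|+\|G\|\|\tilde v-v\|$. Hence
$$\|A'z\|\ge1+\tfrac13\gamma\langle z,\tilde v\rangle^2-\frac{C\gamma}{c_0\sqrt L}.$$
If $\mu\le\kappa^2\gamma/10$, then (4.1) and (4.10) give
$$\langle z,\tilde v\rangle^2\le\tfrac35\kappa^2+\frac{C}{c_0\sqrt L}\le\kappa^2$$
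for large enough $L$. So $\mathcal Z$ is aligned with $\tilde V$.

Thus, with probability at least $0.96-e^{-5d}>0.9$, the input is admissible and $\mu>\kappa^2\gamma/10$. Its nonzero part has size at most $(L+1)s$. This proves part (a).

For part (b), use the same input with $l=s=\lceil\sqrt T\rceil$. Let $\mathcal N$ be the kernel of the measurements on $N\times N$ matrices, and take $\tilde u=u$ and $\tilde v=v$. Then $\Delta$ is the projection of $\gamma uv^T$ onto a fixed space of dimension at most $T$, so $\mathbb E\|\Delta\|_F^2\le\gamma^2T/N^2$. By Markov's inequality, $\|\Delta\|_F/\nu\le Cc_0\sqrt d$ with probability at least $0.99$. This event replaces (4.11). Only the Gaussian factor of $\mathcal L$ remains, and the rest of the argument is unchanged. ∎

## 5 Conclusion

The estimates of [1] are linear in the tail for RSVD, the Nyström method and the single-view approximation. For the two one-pass methods, this linear dependence cannot be removed by any choice of sketching matrices or reconstruction when the sketches have size $O(d)$ and the dimension is large enough.

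For $d\ge3k$ and a small tail, each further pass raises the optimal order by exactly two. Enlarging a two-sided core reduces the first-order term only by the factor $\sqrt{d/s}$, while a vectorized core with the same number of entries reduces it by $d/s$. We have not determined the sharp dependence on $l/d$ when $l\gg d$, or the sharp bounds in the Frobenius and trace norms.

## References

1. O. Balabanov, M. Beaupère, L. Grigori, V. Lederer. Block subsampled randomized Hadamard transform for low-rank approximation on distributed architectures. arXiv:2210.11295, 2022.
2. N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53(2), 2011.
3. J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher. Streaming low-rank matrix approximation with an application to scientific simulation. *SIAM J. Sci. Comput.* 41(4), 2019.
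4. M. Gu. Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.* 37(3), 2015.
5. A. Gittens, M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *J. Mach. Learn. Res.* 17, 2016.
6. E. K. Bjarkason. Pass-efficient randomized algorithms for low-rank matrix approximation using any number of views. arXiv:1804.07531, 2018.
7. L. Lazzarino, H. Al Daas, Y. Nakatsukasa. Matrix perturbation analysis of methods for extracting singular values from approximate singular subspaces. arXiv:2409.09187, 2024.
8. E. N. Epperly, R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
9. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
10. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
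11. A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.
12. P. Kacham, D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
13. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
14. Y. Li, D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.
15. M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. arXiv:1507.02268, 2015.
16. S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22(1), 2003.
17. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
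18. D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.* 10(1–2), 2014.
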